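# Approximation Thresholds for Energy-Aware Norm Scheduling in Heterogeneous Computing Systems with Many Machines of Each Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We schedule independent tasks on arbitrarily many types of unrelated machines, where every type has at least $k$ identical machines. The goal is to minimize a norm of the finishing times without exceeding an energy budget. For $k\ge 800$, we obtain the ratio $3/2+\epsilon$ for every monotone symmetric norm, and also for the energy-aware profit maximizing scheduling problem. The previous ratio was $2+\epsilon$, and $3/2$ is optimal unless P = NP. For the $\ell_\alpha$ norm with fixed $\alpha$, assuming P ≠ NP, we prove that the best polynomial-time ratio is
$$\max\{1,\ 1/2+k^{-1/\alpha}\}$$
up to an additive error $O(\log\log k/\log k)$ that is independent of $\alpha$. All algorithms are deterministic and run in time polynomial in the numbers of tasks and machines.

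## I. Introduction

### A. Background and Motivation

A large computing system contains several kinds of hardware, and both the time and the energy needed by a task depend on where it runs. Tarplee et al. [2] combined these two quantities into the profit earned per unit time. Li, Liu, Zhang and Cai [1] obtained the worst-case ratio $2+\epsilon$ for this objective, using the rounding of Shmoys and Tardos [4]. They asked for a polynomial-time algorithm with ratio less than 2.

For arbitrary instances, the answer is probably negative. The problem contains makespan minimization on unrelated machines. Azar, Panigrahi and Vardi [5] recently proved, under the Almost-Exponential Time Hypothesis, that the ratio 2 of [3] is optimal for that problem. However, this lower bound allows every machine to have its own type, whereas the systems in [1], [2] have many machines of each type. We ask how much this replication helps.

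The question is equally natural for other measures of the finishing times. For example, under speed scaling [19], completing work $F$ in unit time takes energy $F^\alpha$, which leads to the $\ell_\alpha$ norm. This norm has a 2-approximation [8], improved for finite $\alpha$ in [9], [10], and it is APX-hard for $\alpha>1$ [11]. For general monotone symmetric norms, Chakrabarty and Swamy [6] gave the first constant ratio, and Ibrahimpur and Swamy [7] reached $2+\epsilon$. None of these guarantees improves when machines are replicated. Approximation schemes are known for a constant number of machine types [12], [13], but their running times are exponential in that number.

### B. Contributions and Outline

Suppose that every machine type has at least $k$ machines. The number of types is unrestricted. This paper contributes the following.

1. **All norms (Theorem 1).** For $k\ge800$ and fixed $\epsilon>0$, we compute a polynomial-size list of schedules. For every schedule, some member of the list uses no more energy and is within a factor $3/2+\epsilon$ of it in all monotone symmetric norms simultaneously. The makespan case answers the question of [1] for such systems.
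2. **The $\ell_\alpha$ norm (Theorem 2).** For fixed rational $\alpha\ge1$ and $k\ge6$, we obtain the ratio $\max\{1,1/2+k^{-1/\alpha}\}+O(\log\log k/\log k)$, again with no extra energy. We also obtain $1+O(4^\alpha\log^2k/k)$.
3. **Matching hardness (Theorem 3).** Unless P = NP, the ratio $3/2$ cannot be improved for any $k$, and the first $\ell_\alpha$ bound is optimal up to its error term. For fixed $\alpha>1$, the excess over 1 in the second bound is optimal up to a factor $O(\log^2k)$.

Thus, for large $\alpha$, the threshold falls from $3/2$ to 1 as $(\log_2k)/\alpha$ grows from 0 to 1.

Section II gives the model and a linear relaxation. Section III treats all norms, Section IV treats the $\ell_\alpha$ norm, and Section V proves the hardness results. Section VI lists open problems.

## II. The Mathematical Model

There are $n$ tasks and $M$ machine types. Type $j$ has $M_j\ge k$ machines, and $N=\sum_jM_j$. Tasks and machines are listed individually. On type $j$, task $i$ has execution time $ETC_{ij}>0$ and consumes energy $APC_{ij}ETC_{ij}$. For a schedule $\mathbf x$, let $E(\mathbf x)$ be its total energy and $F(\mathbf x)$ its vector of $N$ finishing times, also called loads.

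Let $f$ be a monotone symmetric norm. A list of schedules is a *$\rho$-cover* for $f$ if, for every schedule $\mathbf x^*$, it contains an $\mathbf x$ with
$$E(\mathbf x)\le E(\mathbf x^*),\qquad f(F(\mathbf x))\le\rho f(F(\mathbf x^*)).$$
Choosing the best member gives ratio $\rho$ for minimizing $f$ under an energy budget. It also gives ratio $\rho$ for maximizing
$$\frac{p-cE(\mathbf x)}{f(F(\mathbf x))}$$
whenever the optimum is nonnegative. Here $p$ is the price of the bag of tasks and $c$ is the unit cost of energy. The problem of [1] is the case $f=\ell_\infty$.

Write $\mathrm{Top}_r(v)$ for the sum of the $r$ largest entries of $v$. We use the Ky Fan dominance principle [18]: if $v,v'\ge0$ and $\mathrm{Top}_r(v)\le\mathrm{Top}_r(v')$ for all $r$, then $f(v)\le f(v')$ for every monotone symmetric norm $f$.

**The relaxation.** Assume that $1/\epsilon\ge4$ is an integer. A task set $C$ is a *configuration of level $h>0$* for type $j$ if
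$$\sum_{i\in C}\lceil n\,ETC_{ij}/(\epsilon h)\rceil\le n/\epsilon .$$
Its load is then at most $h$. Conversely, every set of load at most $(1-\epsilon)h$ qualifies. Only the empty set has level 0. For a given set of levels, consider the configuration linear program
$$
\begin{aligned}
\text{minimize }&\textstyle\sum_{i,j}APC_{ij}ETC_{ij}\,x_{ij}\\
\text{subject to }&\textstyle\sum_{h,C}y_{jhC}=M_j &&\forall j,\\
&\textstyle x_{ij}=\sum_{h}\sum_{C\ni i}y_{jhC}&&\forall i,j,\\
&\textstyle\sum_jx_{ij}=1&&\forall i,\\
&y\ge0 .
\end{aligned}\tag{1}
$$
We will add linear constraints on the $x_{ij}$ and on $y_{jh}=\sum_Cy_{jhC}$. The configurations for a pair $(j,h)$ are the paths of a knapsack dynamic program of polynomial size. Hence (1) has a polynomial-size flow formulation and can be solved exactly.

**Slots.** Fix a solution of (1) and a type $j$ that receives some task. Write $m=M_j$, $s_i=ETC_{ij}$ and $y_C=\sum_hy_{jhC}$. We call $s_i$ the *size* of task $i$, and denote the load of $C$ by $s(C)$.

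Following [4], lay the tasks on $[0,\infty)$ in nonincreasing order of size, giving task $i$ an interval of length $x_{ij}$. Let $a(\xi)$ be the size at position $\xi$, with $a(\xi)=0$ after the last task. The average load is
$$\theta=\frac1m\int_0^\infty a .$$
*Slot* $v$ is the interval $[v-1,v)$. A task and a slot whose intervals overlap in length $z_e>0$ are joined by an edge $e$. This edge has the size $s_e$ and the energy of that task on type $j$. Taken over all types, $z$ has sum 1 at each task and sum at most 1 at each slot.

Let $\varphi$ be nondecreasing with $\varphi(0)=0$. Every edge $e$ of a slot $v\ge2$ satisfies
$$\varphi(s_e)\le\int_{v-2}^{v-1}\varphi(a),\qquad s_e\le\frac{m\theta}{v-1}.\tag{2}$$
Moreover, since the configurations have total weight $m$,
$$\sum_Cy_C\sum_{i\in C}\varphi(s_i)=\int_0^\infty\varphi(a),\qquad
\sum_Cy_C\,\varphi\big(\max_{i\in C}s_i\big)\le\int_0^m\varphi(a).\tag{3}$$

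## III. A Machine-Type-Based Algorithm for All Norms

### A. Overview

Throughout this section, $k\ge800$. As in [1], we first assign tasks to types and then apply the longest processing time (LPT) rule [20] within each type.

The difficulty is to control every $\mathrm{Top}_r$ at once. This adds many constraints to the matching of tasks to slots, and rounding them forces some slots to take two tasks. We show that only six slots per type need to be controlled, and that the extra tasks in these slots can be absorbed within the factor $3/2$.

An edge of a type is *marked* if one of the following holds:

- it lies in slot 1, 2 or 3 and has size greater than $3\theta/2$;
- it lies in slot $m+1$, $m+2$ or $m+3$.

A selection of edges is *admissible* if each slot has either at most one selected edge, or exactly two, at least one of which is marked. In the latter case the slot is *doubled*.

We enumerate sorted load vectors as in [6]. Controlling task sizes by counting constraints during iterative rounding follows [6], [7].

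### B. Matching-Based Rounding

**Lemma 1.** *Suppose that some marked edges are given one color each. In polynomial time, we can find an admissible selection with one edge per task and energy at most that of $z$, such that:*

- *for each color, the number of selected edges exceeds their total $z$-value by at most 6;*
- *every doubled slot has a selected colored edge.*

*Proof.* Minimize energy subject to the task equations, the slot inequalities, and an upper bound for each color equal to its total $z$-value. Repeatedly find an optimal vertex, fix its integral variables, and delete one of the following constraints:

- a color constraint with at most six fractional edges;
- a tight slot constraint with exactly two fractional edges, at least one of them colored.

These deletions cause only the stated violations.

Suppose that fractional edges remain but no deletion is possible. Give each fractional edge one token, half of which goes to its task. If its slot constraint is tight and has exactly two fractional edges, the other half goes to the slot. Such an edge is uncolored. Otherwise, the edge gives $1/3$ to its slot and $1/6$ to its color, if it has one.

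Each tight task or slot constraint containing a fractional edge receives at least one token. Each remaining color constraint receives more than one. At a vertex, there are at least as many such tight constraints as fractional edges, so no color constraint is tight. The vertex is therefore determined by bipartite matching constraints and is integral, a contradiction. ∎

### C. Machine-Type-Based Local Assignment

Fix a type and an admissible selection. LPT takes the selected tasks in slot order, larger first within a slot, and puts each on a least loaded machine. For $\lambda>0$, define
$$X(\lambda)=\sum_Cy_C\,(s(C)-\lambda)^+,\qquad
b(\xi)=\begin{cases}(a(\xi)-\lambda)^+,&\xi<m,\\(a(\xi)-\lambda/2)^+,&\xi\ge m.\end{cases}$$
We write $X$ when $\lambda$ is fixed.

**Lemma 2.** *We have $\theta\le\lambda+X/m$ and $\int_0^\infty b\le X$.*

*Proof.* The first inequality is immediate. A configuration with sizes $s_1\ge s_2\ge\cdots$ satisfies
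$$(s(C)-\lambda)^+\ge(s_1-\lambda)^++\sum_{i\ge2}(s_i-\lambda/2)^+ .$$
Indeed, this is clear if the last sum vanishes. Otherwise, at least two sizes exceed $\lambda/2$, and the right side is at most $\sum_i(s_i-\lambda/2)^+\le s(C)-\lambda$.

Now sum with weights $y_C$. Apply the identity in (3) to $(s-\lambda/2)^+$, and the inequality in (3) to the nondecreasing function $(s-\lambda/2)^+-(s-\lambda)^+$. ∎

**Lemma 3.** *Every task that finishes after $3\lambda/2$ starts no later than $\lambda+X/(m-63)$.*

*Proof.* Suppose that it starts at $\lambda+g$, with $g>0$. Just before it is placed, every machine has load at least $\lambda+g$, and all tasks already placed are larger than $\lambda/2-g$.

At most six slots are doubled. By (2), every bounded nondecreasing $\varphi$ with $\varphi(0)=0$ satisfies
$$\sum_{e\text{ selected}}\varphi(s_e)\le\int_0^\infty\varphi(a)+7\sup\varphi .\tag{4}$$

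If $g\ge\lambda/8$, take $\varphi(s)=\min\{s,\lambda+g\}\le9g$. Then (4) gives $m(\lambda+g)\le m\lambda+X+63g$, as required.

If $g<\lambda/8$, take the nondecreasing function
$$\varphi(s)=\begin{cases}0,&s\le\lambda/2-g,\\4g+\min\{s-\lambda/2,\,2g\},&\lambda/2-g<s<\lambda+g,\\9g,&s\ge\lambda+g.\end{cases}$$
The tasks on each machine have total $\varphi$-value at least $9g$. This is clear if one of them has size at least $\lambda+g$, or if there are at least three. Otherwise, there are exactly two. Their values of $s-\lambda/2$ each exceed $-g$ and have sum at least $g$. Capping both at $2g$ leaves the sum at least $g$.

On the other hand, every configuration satisfies
$$\sum_{i\in C}\varphi(s_i)\le8g+(s(C)-\lambda)^+ .$$
This is clear if at most one task has positive value. If $q\ge2$ tasks have positive value, each satisfies $\varphi(s)\le s-(\lambda/2-4g)$. Their total is at most $s(C)-q(\lambda/2-4g)\le s(C)-\lambda+8g$.

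Thus (3) and (4) give $9gm\le8gm+X+63g$. ∎

Put $w_e=(s_e-\lambda)^+$ in slots $1,\dots,m$, and $w_e=(s_e-\lambda/2)^+$ in later slots. Define
$$Z=\sum_{e\text{ marked}}z_ew_e,\qquad \hat Z=\sum_{e\text{ marked and selected}}w_e,\qquad D(\lambda)=\hat Z-Z .$$

**Lemma 4.** *For every $\lambda>0$, the LPT loads $F_1,\dots,F_m$ satisfy*
$$\sum_{l=1}^m(F_l-3\lambda/2)^+\le\tfrac32X(\lambda)+1.1\,D(\lambda).$$

*Proof.* Denote the left side by $S$, and call a machine *late* if its load exceeds $3\lambda/2$. Since $b$ is nonincreasing on each of $[0,m)$ and $[m,\infty)$, Lemma 2 gives
$$
\begin{gathered}
Z\le\int_0^3b+\int_m^{m+3}b\le X,\qquad \int_2^3b+\int_{m+2}^{m+3}b\le X/3,\\
\hat Z\le1.1\hat Z\le1.1D+0.1X+Z .
\end{gathered}\tag{5}
$$

*Case 1: all loads are at least $\lambda$, and at least 33 machines are late.* Slots 1–3 supply at most six tasks, of which at most three are unmarked. Their total size is at most $\hat Z+6\lambda+4.5\theta$. By (2), the other slots supply total size at most $\int_2^\infty a+3\theta$. Also,
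$$Z\le\int_0^2a+X/3+3\theta .$$
Using (5) and then Lemma 2, we get
$$
\begin{aligned}
\sum_lF_l&\le1.1D+\tfrac{13}{30}X+6\lambda+(m+10.5)\theta\\
&\le1.1D+\Big(\tfrac{43}{30}+\tfrac{10.5}{m}\Big)X+(m+16.5)\lambda .
\end{aligned}
$$
In this case $S\le\sum_lF_l-m\lambda-33\lambda/2$, and the claim follows.

*Case 2: some load is below $\lambda$, or at most 32 machines are late.* We charge each late machine to its last task. There are three possibilities.

First, the task may come from a slot beyond $m$. If some final load is below $\lambda$, the task started before $\lambda$, and its machine contributes at most $w_e$ to $S$. Otherwise, Lemma 3 bounds the contribution by $w_e+X/(m-63)$. The additional terms sum to at most $32X/(m-63)$.

Second, the task may come from a slot at most $m$ and be alone on its machine. Its contribution is $(s_e-1.5\lambda)^+\le w_e$. For the at most three unmarked tasks in slots 1–3, we use the bound $1.5(\theta-\lambda)^+\le1.5X/m$ instead.

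Third, the task may come from a slot at most $m$ and not be alone. It then comes after the first $m$ tasks in LPT order. The number of these tasks is at most the number of doubled slots among slots 1–3. Hence we can associate each with a different marked selected task in slots 1–3, of size $s>1.5\theta$.

A task of this third kind has position at most $m+3$. When it is placed, one of the tasks in positions $m-2,m-1,m$ is still alone. All these tasks belong to slots numbered at least $m-5$. By (2), it finishes by $2m\theta/(m-6)\le2.05\theta$. Its contribution and that of its associated task are covered by
$$(s-1.5\lambda)^++(2.05\theta-1.5\lambda)^+\le1.1(s-\lambda)^++2.05(\theta-\lambda)^+ .\tag{6}$$
Inequality (6) is clear if the second term on the left vanishes. If only that term is positive, it equals $1.1(1.5\theta-\lambda)+0.4(\theta-\lambda)$. If both terms are positive, their sum is $(s-\lambda)+0.05\lambda+2.05(\theta-\lambda)$, and $0.05\lambda<0.1(s-\lambda)$. This proves (6).

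Add all the charges. Using (2) for slots $4,\dots,m$ and for slots beyond $m+3$, we obtain
$$S\le1.1\hat Z+\int_2^mb+\int_{m+2}^\infty b+\frac{(32+4.5+6.15)X}{m-63}.$$
By (5) and Lemma 2,
$$S\le1.1D+\Big(\frac{43}{30}+\frac{43}{m-63}\Big)X .$$
The coefficient of $X$ is less than $3/2$ when $m\ge800$. ∎

### D. Performance Analysis

Round all execution times up to powers of $1+\epsilon$, keeping the energies unchanged. This loses a factor of at most $1+\epsilon$. Let $t_1\ge\dots\ge t_N$ be the resulting loads of an arbitrary schedule $\mathbf x^*$.

Divide the indices into blocks starting at $r_1=1$ and $r_{q+1}=\lfloor(1+\epsilon)r_q\rfloor+1$. For $l$ in block $q$, let $u_l$ be the least power of $1+\epsilon$ that is at least $\max\{t_{r_q},\epsilon t_1/N\}/(1-\epsilon)$. We have $t_{r_q}\le t_{\lceil l/(1+\epsilon)\rceil}$ and
$$\sum_{l\le r}t_{\lceil l/(1+\epsilon)\rceil}\le\int_0^rt_{\lceil\xi/(1+\epsilon)\rceil}\,d\xi\le(1+\epsilon)\mathrm{Top}_r(t).$$
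Consequently,
$$t_l\le(1-\epsilon)u_l,\qquad \mathrm{Top}_r(u)\le(1+O(\epsilon))\,\mathrm{Top}_r(t).\tag{7}$$
There are polynomially many choices of $u_1$. Given $u_1$, the vector $u$ is nonincreasing, with $O(\epsilon^{-1}\log(N/\epsilon))$ blocks and as many possible values. It therefore has $(N/\epsilon)^{O(1/\epsilon)}$ possibilities.

Set $K=\min\{N,\epsilon^{-2}\}$, $\Lambda=u_K$ and $\delta=\epsilon u_1/K$. Call a type *special* if it contains one of the $K$ most loaded machines of $\mathbf x^*$.

**Algorithm A**

*Step 1.* Enumerate $u$ and the special types. For each special type and each size in $[\delta,u_1]$, also enumerate the number of tasks of that size on that type. Perform Steps 2–4 for every choice.

*Step 2.* Solve (1) with the entries of $u$ as levels, under these additional constraints:

- $\sum_jy_{jh}=|\{l:u_l=h\}|$ for every level $h$;
- $y_{jh}=0$ if $j$ is not special and $h>\Lambda$;
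- the $x_{ij}$ give each special type its enumerated task counts.

Discard the choice if the program is infeasible.

*Step 3.* Color each marked edge of a nonspecial type by its size and by whether it lies in slots 1–3. Apply Lemma 1.

*Step 4.* Run LPT within each type and add the schedule to the list.

**Theorem 1.** *Let $k\ge800$ and fix $\epsilon>0$. In polynomial time, we can compute a list of schedules such that, for every schedule $\mathbf x^*$, some member $\mathbf x$ satisfies $E(\mathbf x)\le E(\mathbf x^*)$ and*
$$f(F(\mathbf x))\le(3/2+\epsilon)f(F(\mathbf x^*))$$
*for all monotone symmetric norms $f$.*

*Proof.* Step 1 has polynomially many choices, because $K$ and the number of sizes in $[\delta,u_1]$ are bounded in terms of $\epsilon$. For the correct choice, (7) shows that $\mathbf x^*$ is feasible in Step 2. Hence $E(\mathbf x)\le E(\mathbf x^*)$.

Fix $r$ and put $\lambda=u_r$. A subscript $j$ indicates the type. The level constraints give
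$$\sum_jX_j(\lambda)\le\sum_l(u_l-\lambda)^+=\mathrm{Top}_r(u)-r\lambda .$$

On a special type, no slot is doubled. The prescribed counts are integers, so each slot either is filled by tasks of one size or contains only sizes below $\delta$. A slot of the first kind contributes at most zero to $D_j$. Thus $D_j\le6\delta$, and all special types together contribute at most $6\epsilon u_1$.

Now consider the nonspecial types. If $r\le K$, then $\lambda\ge\Lambda$, so $X_j=0$. By (5), every marked edge has $w_e=0$, and $D_j=0$. If $r>K$, then $\Lambda\le\epsilon^2\mathrm{Top}_r(u)$. The weight $w_e$ depends only on the color of $e$, and there are two colors for each size at most $\Lambda$. Lemma 1 therefore gives
$$\sum_{j\text{ nonspecial}}D_j\le12\Lambda\sum_{q\ge0}(1+\epsilon)^{-q}\le24\epsilon\,\mathrm{Top}_r(u).$$

In both cases, Lemma 4 yields
$$
\mathrm{Top}_r(F(\mathbf x))\le\tfrac32r\lambda+\sum_l\big(F_l(\mathbf x)-\tfrac32\lambda\big)^+\le\big(\tfrac32+33\epsilon\big)\mathrm{Top}_r(u).
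$$
Apply (7) and the dominance principle, and rescale $\epsilon$. ∎

## IV. A Machine-Type-Based Algorithm for the $\ell_\alpha$ Norm

### A. Overview

Fix a rational $\alpha\ge1$, assume $k\ge6$, and put
$$\rho(\alpha,k)=\max\{1,\ 1/2+k^{-1/\alpha}\}.$$
Constants in $O(\cdot)$ are absolute in this section, and $\log$ has base 2. Irrational powers are evaluated with a relative error small enough to be absorbed in $\epsilon$.

The formula has a simple origin. Nearly all machines of a type can follow the fractional solution. Each of the few others holds either one large task, or roughly an average load plus one task from beyond slot $m$. In the norm, the average load accounts for $k^{-1/\alpha}$. The added task accounts for $1/2$, because it can be charged to a task that is not the largest in its configuration.

### B. Matching-Based Rounding

We use the patching argument of Berger et al. [15], with a proof in the form needed here.

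**Lemma 5.** *Let $\psi_e\ge0$ be edge weights. In polynomial time, we can select one edge per task with energy at most that of $z$ and total weight at most $\sum_ez_e\psi_e+\psi_{\max}$. Here $\psi_{\max}$ is the largest weight at a task having more than one edge. After at most one such task is removed, every slot has at most one selected edge.*

*Proof.* Minimize energy over the assignment polytope of the slot graph, subject to weight at most that of $z$. An optimal vertex has the form $(1-t)z^0+tz^1$, where $z^0,z^1$ are integral and differ on at most one alternating path or cycle. If one of them is no worse than this vertex in both objectives, return it.

Otherwise, name them so that passing from $z^0$ to $z^1$ lowers energy by $A>0$ and raises weight by $B>0$. Order the changing tasks along the path or cycle, and regard this order as cyclic. Let $\Delta E_i$ and $\Delta\psi_i$ be the changes caused by task $i$.

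The numbers $A\Delta\psi_i+B\Delta E_i$ sum to zero. Start just after a maximum prefix sum, so that all cyclic prefix sums are nonpositive. Switch tasks in this order until energy has fallen by at least $tA$. Before the last switch, weight had risen by less than $tB$, which proves both bounds. Switching a cyclic interval doubles at most one slot. ∎

### C. Machine-Type-Based Local Assignment

Fix a type and a selection with at most one edge per slot. The *cost* of a schedule is the sum of the $\alpha$-th powers of its loads. Call a task *huge* if its size exceeds $2\theta$. The huge tasks occupy an interval $[0,H)$ with $H<m/2$. Put
$$Q=\sum_Cy_C\,s(C)^\alpha\ge m\theta^\alpha,\qquad Q_H=\int_0^Ha^\alpha .$$
At most $\lceil H\rceil$ huge tasks are selected. Reserve $\lceil H\rceil$ machines and put these tasks on separate reserved machines.

An interval of length $d$ meets at most $d+2$ slots. Applying this to the nonhuge tasks above each size threshold, and integrating over the threshold, shows that the selected nonhuge tasks have total size at most $(m-2H+4)\theta$. As long as the unreserved machines hold only nonhuge tasks, one of them has load at most
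$$\frac{m-2H+4}{m-H-1}\,\theta\le\theta':=\frac{m+4}{m-1}\,\theta\le2\theta .\tag{8}$$

The next lemma adapts the halving method of Karmarkar and Karp [16].

**Lemma 6.** *The selected nonhuge tasks have a schedule on the unreserved machines, with loads $F_l$, for which there are numbers $P_l\in[0,2\theta]$ satisfying*
$$\sum_lP_l^\alpha\le Q-Q_H,\qquad\sum_l(F_l-P_l)^+=O(\theta\log^2m).$$

*Proof.* Scale so that $\theta=1$. Using a common denominator of $y$, regard the fractional solution as a collection of equally weighted bins containing items.

While a bin with at least two items has load above 2, move its smallest item to a bin of load at most 1. This does not increase cost. It strictly decreases the sum of squared loads, so the process terminates. Huge items are now alone, and we delete their bins. The remaining bins have total weight $m-H$, loads at most 2, and cost at most $Q-Q_H$.

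Call an item *tiny* if its size is below $1/m$. While the remaining weight $W$ is at least 16, set $q=\lfloor W/2\rfloor-3\ge W/4$ and do the following.

1. Round each nontiny item down to the grid $\{(2m)^{i/q}/m:0\le i\le q\}$. The weighted volume lost is at most $2W\ln(2m)/q=O(\log m)$.
2. Reweight the bins to minimize cost, preserving total weight, tiny volume, and the weighted number of items of each grid size. A basic solution uses at most $q+3\le W/2$ bins.
3. Set aside the integer part of each weight as that many complete bins. The remaining weight is at most $W/2$.

Finally, discard the remainder, whose volume is less than 32. There are $O(\log m)$ rounds, so the total volume lost is $O(\log^2m)$. At most $\lfloor m-H\rfloor=m-\lceil H\rceil$ bins have been set aside. Give one to each unreserved machine, adding empty bins if necessary, and let $P_l$ be their loads. The cost bound holds.

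Let $c_0(s)$ and $c_1(s)$ be the weighted numbers of nontiny items larger than $s$ before and after these rounds. Then $c_1\le c_0$ and $\int(c_0-c_1)=O(\log^2m)$. Let $\hat c(s)$ be the corresponding number of selected nontiny, nonhuge tasks. As above, $\hat c\le c_0+2$, and $\hat c$ vanishes beyond 2.

Match these tasks to the nontiny items in nonincreasing order of size, adding items of size zero if necessary. Put each task on the machine of its item. The sum of the positive size differences is
$$\int(\hat c-c_1)^+=O(\log^2m).$$

The selected tiny tasks have volume at most the original tiny volume plus $2/m$. Fill each machine until its planned tiny volume is reached or the tasks run out. This overshoots by at most $1/m$ per machine. At most $32+2/m$ volume remains, and it can be placed on any unreserved machine. ∎

Let $\sigma$ be the maximum of $\theta/2$ and the sizes selected in slots beyond $m$. By (2), $\sigma\le\theta$.

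**Lemma 7.** *The minimum cost of scheduling the selected tasks on the $m$ machines is at most each of*
$$\sum_{e\text{ selected, huge}}s_e^\alpha-Q_H+\Big(1+O\big(\alpha4^\alpha\log^2m/m\big)\Big)Q\tag{9}$$
*and*
$$\sum_{e\text{ selected}}s_e^\alpha+O(Q)+O(\alpha^3)(\theta'+\sigma)^\alpha .\tag{10}$$

*Proof.* Start from Lemma 6. While an unreserved machine has load above $4\theta$, move one of its tasks to a least loaded unreserved machine. By (8), the receiving machine stays within $4\theta$. The sending machine stays above $2\theta$, so $\sum_l(F_l-P_l)^+$ does not increase. At the end,
$$F_l^\alpha\le P_l^\alpha+\alpha(4\theta)^{\alpha-1}(F_l-P_l)^+ .$$
Summing and using $\theta^\alpha\le Q/m$ proves (9).

If $m\ge16^\alpha$, then (9) implies (10). Otherwise, return to the schedule of Lemma 6, for which $\sum_l(F_l-P_l)^+=O(\alpha^2\theta)$. Empty every unreserved machine with $F_l>P_l+\theta/\alpha$. There are $O(\alpha^3)$ such machines, with total load $O(\alpha^3\theta)$.

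At most $m$ selected tasks are larger than $\sigma$. Hence, whenever one of them is unassigned, some machine contains no task larger than $\sigma$. That machine has load at most $3\theta$. Empty it and put the unassigned task there alone. Since $\sigma\ge\theta/2$, this happens $O(\alpha^3)$ times.

The tasks still unassigned have sizes at most $\sigma$ and total size $O(\alpha^3\theta)$. Start with one bundle per task, and merge pairs of bundles of size at most $\sigma/2$ while possible. This gives $O(\alpha^3)$ bundles of size at most $\sigma$. Put each on a least loaded machine. By (8), a machine receiving a bundle finishes by $\theta'+\sigma$, which accounts for the last term of (10).

Machines holding a single huge or reinserted task are covered by the first term. By Minkowski's inequality, all other machines have total cost at most
$$\sum_l(P_l+\theta/\alpha)^\alpha\le(1+1/\alpha)^\alpha Q\le3Q .\qquad∎$$

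### D. Performance Analysis

Let $\mathbf x^*$ be any schedule, and put $K=\lceil(2/\epsilon)^\alpha\rceil$.

**Algorithm B**

*Step 1.* Enumerate the $K$ tasks with the longest execution times in $\mathbf x^*$, together with their types. Let $\Lambda$ be the shortest of these times. If $n\le K$, enumerate the types of all tasks and put $\Lambda=0$. Also enumerate the least power $B$ of $1+\epsilon$ that is at least $\frac{1+\epsilon}{1-\epsilon}\|F(\mathbf x^*)\|_\alpha$.

*Step 2.* Solve (1), with 0 and the powers of $1+\epsilon$ covering the range of possible loads as levels. Require $\sum_{j,h}h^\alpha y_{jh}\le B^\alpha$. Fix the enumerated assignments, and forbid execution times above $\Lambda$ for the other tasks. Discard infeasible choices. When forming slots, put enumerated tasks first among equal sizes.

*Step 3.* Apply Lemma 5 separately with each of these weights:

- (a) $\psi_e=s_e^\alpha$ on huge edges, and $\psi_e=0$ elsewhere;
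- (b) $\psi_e=s_e^\alpha$ in the first $M_j$ slots of type $j$, and $\psi_e=(2s_e)^\alpha$ in later slots.

*Step 4.* For both assignments, schedule each type with the scheme of Alon et al. [14], which approximates the $\ell_\alpha$ norm on identical machines within $1+\epsilon$. Add both schedules to the list.

**Theorem 2.** *Let $k\ge6$, and fix $\epsilon>0$ and a rational $\alpha\ge1$. In polynomial time, we can compute a cover for $\ell_\alpha$ with ratio*
$$\epsilon+\min\Big\{1+O\Big(\frac{4^\alpha\log^2k}{k}\Big),\ \ \rho(\alpha,k)+O\Big(\frac{\log\log k}{\log k}\Big)\Big\}.$$

*Proof.* For the correct choice, $\mathbf x^*$ is feasible in Step 2, so both schedules use energy at most $E(\mathbf x^*)$. We have $\sum_jQ_j\le B^\alpha$. Also, $K\Lambda^\alpha\le B^\alpha$ gives $\Lambda\le\epsilon B/2$.

The enumerated tasks occupy whole slots and have one edge each. Therefore $\psi_{\max}\le(2\Lambda)^\alpha\le\epsilon B^\alpha$. The task removed in Lemma 5 has size at most $\Lambda$, so restoring it adds at most $\epsilon B$ to the norm. It suffices to bound the optimal cost of the remaining assignment, since this restoration, Step 4 and the choice of $B$ lose only a factor $1+O(\epsilon)$.

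With weights (a), summing (9) over the types bounds the cost by
$$\big(1+\epsilon+O(\alpha4^\alpha\log^2k/k)\big)B^\alpha .$$
Taking the $\alpha$-th root gives the first ratio.

Now use weights (b). In a configuration of load $L$, every task other than a largest one has size $s\le L/2$. The sum of $(2s)^\alpha$ over these tasks is thus at most $2L^\alpha$. By (3), each type satisfies $\int_m^\infty(2a)^\alpha\le2Q$ and $\int_0^ma^\alpha\le Q$. Hence $z$ has weight at most $3B^\alpha$, and the selection has weight at most $4B^\alpha$. It follows that
$$\sum_j\theta_j^\alpha\le B^\alpha/k,\qquad\sum_j(2\sigma_j)^\alpha\le5B^\alpha .$$
Sum (10) over the types and apply Minkowski's inequality. The cost is at most
$$O(B^\alpha)+O(\alpha^3)\Big(\frac{k+4}{k-1}\,k^{-1/\alpha}+\frac{5^{1/\alpha}}2\Big)^\alpha B^\alpha .$$
Its $\alpha$-th root is at most
$$\Big(\rho(\alpha,k)+O\Big(\frac{\log(2\alpha)}\alpha+\frac1k\Big)\Big)B .$$
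This gives the second ratio when $\alpha>\frac14\log k$. For smaller $\alpha$, the first ratio is $1+O(\log^2k/\sqrt k)$, which suffices. Finally, rescale $\epsilon$. ∎

## V. Hardness Results

We adapt the reduction of Lenstra, Shmoys and Tardos [3], whose gap version was used for $\ell_\alpha$ norms in [11]. The changes are the filler tasks and a task size that depends on $k$ and $\alpha$.

An instance of three-dimensional matching consists of $\nu$ triples from $U_1\times U_2\times U_3$, where each set has $q$ elements. Petrank [17] proved the following for some constants $d$ and $0<\eta<1$. Even when each element lies in between 1 and $d$ triples, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\eta)q$ disjoint triples.

**Theorem 3.** *Suppose P ≠ NP. There is an absolute constant $\gamma>0$ such that the following holds for every fixed $k\ge1$, even if every type has exactly $k$ machines and all schedules use the same energy. No polynomial-time algorithm has ratio below $3/2$ for makespan. For fixed $\alpha\ge1$, none has an $\ell_\alpha$ ratio below*
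$$\max\Big\{\gamma^{1/\alpha}\big(\tfrac12+k^{-1/\alpha}\big),\ \ (1+\gamma g_\alpha/k)^{1/\alpha}\Big\},$$
*where $g_\alpha=(3/2)^\alpha-1-\alpha/2$. The same bounds hold for the corresponding profit objectives.*

*Proof.* Fix a rational $s\in[1/2,1]$. Create a type with $k$ machines for each triple, and create these tasks:

- for each type, $k-1$ *fillers* of size 1, allowed only on that type;
- for each $u\in U_1$, $\deg(u)-1$ *dummies* of size 1, allowed on the triples containing $u$;
- for each element of $U_2\cup U_3$, one *element task* of size $s$, allowed on the triples containing it.

A disallowed assignment takes time $2\nu k$. A schedule using one satisfies all the lower bounds below, so we ignore such schedules. Set $APC_{ij}=1/ETC_{ij}$, $c=1$ and $p=2n$. Every schedule then has energy $n$ and profit $n$.

If a perfect matching exists, put the two element tasks of each matched triple together on one of its machines. Give every other type one dummy. With the fillers on separate machines, $q$ machines have load $2s$ and all others have load 1.

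Now suppose that every matching has at most $(1-\eta)q$ triples, and consider any schedule. Call a type *bad* if one of its machines has load at least $1+s$, and let $\beta$ be the number of bad types. On any other type, the fillers are alone, and the remaining machine holds either one dummy or only element tasks.

Call $u\in U_1$ *clean* if none of its triples is bad. The dummies of a clean $u$ occupy all but one of its types. The elements of $U_1$ that are not clean have at most $d\beta$ types, which hold at most $2d\beta$ element tasks. Hence at least $2q-2d\beta$ element tasks lie on at most $q$ types with distinct first coordinates. At least $q-2d\beta$ of these types hold both their element tasks, and their triples form a matching. Therefore
$$\beta\ge\eta q/(2d).\tag{11}$$

Put $\gamma=\eta/(4d(d+1))$, and note that $q\le\nu\le dq$.

First take $s=1/2$. The two cases have makespan 1 and at least $3/2$, respectively. In the first case, the cost is $\nu k$. In the second, the total load is still $\nu k$. The function $F^\alpha-1-\alpha(F-1)$ is nonnegative, and it is at least $g_\alpha$ for $F\ge3/2$. By (11), the cost is at least
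$$\nu k+\beta g_\alpha\ge\nu k(1+\gamma g_\alpha/k).$$

It remains to prove the first term of the maximum. We may assume $k\le2^\alpha$, since that term is otherwise less than 1. Choose a rational $s\in[1/2,k^{1/\alpha}/2]$ with
$$(1+s)^\alpha\ge\tfrac12(1+k^{1/\alpha}/2)^\alpha .$$
In the first case, the cost is at most $\nu k+q(2s)^\alpha\le(d+1)qk$. In the second, it is at least $\beta(1+s)^\alpha$. By (11), the quotient is at least $\gamma(1/2+k^{-1/\alpha})^\alpha$. Taking $\alpha$-th roots completes the proof. ∎

Let $\rho^*(\alpha,k)$ be the infimum of the polynomial-time ratios for the $\ell_\alpha$ norm on systems with at least $k$ machines per type.

**Corollary 1.** *Suppose P ≠ NP. With or without an energy budget, all $k\ge6$ and all rational $\alpha\ge1$ satisfy*
$$-O\Big(\frac1{\log k}\Big)\le\rho^*(\alpha,k)-\max\Big\{1,\frac12+k^{-1/\alpha}\Big\}\le O\Big(\frac{\log\log k}{\log k}\Big),$$
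*with absolute constants. For fixed $\alpha>1$, the quantity $\rho^*(\alpha,k)-1$ lies between $\Omega(1/k)$ and $O(\log^2k/k)$, with constants depending on $\alpha$.*

*Proof.* Theorem 2 gives the upper bounds. The first lower bound is trivial if $k\ge2^\alpha$. Otherwise $\alpha>\log k$, so $\gamma^{1/\alpha}=1-O(1/\log k)$, and Theorem 3 applies. The last lower bound follows from Theorem 3 because $g_\alpha>0$ for $\alpha>1$. ∎

## VI. Discussion and Future Work

The constant 800 in Theorem 1 has not been optimized. It would be useful to know the least number of machines per type for which the ratio $3/2+\epsilon$ is attainable for all norms simultaneously. For a fixed $\ell_\alpha$ norm, Corollary 1 leaves a factor $\log^2k$ in the rate of convergence. This factor comes from Lemma 6.

Our algorithms treat tasks and machines individually, and their enumeration steps are polynomial only for fixed $\epsilon$ and $\alpha$. The approach of [1] works with task types instead. We leave open which of the norm guarantees survive when the multiplicities of tasks and machines are written in binary.
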